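\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newenvironment{procedure}[1]{\par\medskip\noindent\begin{minipage}{\linewidth}\textbf{#1}\par\smallskip}{\end{minipage}\par\medskip}
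\allowdisplaybreaks[1]

\title{The Worst-Case Cost of Warm-Started Coordinate Solvers\\ in Nash Gradient Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash multi-task learning solves a risk-budgeting problem before every training step. Zhao (2026) solves it by cyclic coordinate descent up to a fixed relative budget error, and leaves open how many sweeps a whole run needs. We answer this question for equal budgets and warm starts. Consider $m\ge3$ possibly nonconvex tasks with $L$-Lipschitz gradients, each starting within $\Delta$ of its infimum. For small $\eps$, the worst-case number of sweeps that Zhao's algorithm needs to reach Pareto stationarity $\eps$ is $m^2(L\Delta)^2/\eps^4$, up to a factor $\log m$ and constants that depend on the tolerance.

Would another coordinate order or stopping rule help? The lower bound comes from an example in the plane. Counted in single exact updates, it holds for every order, even with exact rescalings in between, and a simple solver attains it up to a constant factor. For three tasks, an $\Omega(\eps^{-4})$ bound holds under every stopping rule whose direction conflicts with no task, for all step sizes up to $2/L$. The upper bound on sweeps rests on a new rate for cyclic coordinate descent on one risk-budgeting problem.
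\end{abstract}

\section{Introduction}\label{sec:intro}

How much work is saved by reusing the task weights from the previous training step? A short step changes the gradients only a little, so the old weights should nearly solve the new problem. Near a Pareto stationary point, however, the gradients almost cancel. A small change in the gradients can then move the solution a long way, in a direction that a coordinate solver follows very slowly.

Let $G$ have the task gradients $g_1,\ldots,g_m$ as columns. The weights of Nash multi-task learning (Nash-MTL) \citep{navon2022} minimize the risk-budgeting objective of \citet{spinu2013},
\begin{equation}\label{eq:phi}
 \Phi(a)=\frac12\norm{Ga}^2-\sum_{i=1}^m b_i\log a_i,\qquad a>0,
\end{equation}
with equal budgets $b_i=1$. \citet{zhao2026} minimizes $\Phi$ by coordinate sweeps, stops when all relative budget errors are at most $\delta<1$, and takes a step of a fixed size along the normalized gradient mixture. This method reaches Pareto stationarity $\eps$ in $O(\eps^{-2})$ training steps. The accompanying bound on total work \citep[Corollary~7.1]{zhao2026} assumes that the inner convergence constants are uniform along the run. The paper ends by asking for the number of sweeps over an entire run, and points to warm starts and nearly opposing gradients as the test case.

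\paragraph{Counting the work of a run.}
We determine this number without any assumption on the inner problems. Suppose that each task has an $L$-Lipschitz gradient and starts within $\Delta$ of its infimum, and put $\kappa=L\Delta/\eps^2$. The table gives worst-case totals for equal budgets, $m\ge3$, fixed $\delta$, and large $\kappa$. Every solver starts from the previous weights and uses exact coordinate updates and, optionally, exact rescalings. The hard examples are nonconvex and depend on $\eps$.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Solver and stopping rule & Unit & Lower bound & Upper bound\\
\midrule
Plain cyclic order, Zhao's test and step & sweeps & $\Omega(m^2\kappa^2)$ & $O(m^2\kappa^2\log m)$\\
Best order, Zhao's test and step & updates & $\Omega(m^2\kappa^2)$ & $O(m^2\kappa^2)$\\
Any order, no conflict, steps $\le2/L$, $m=3$ & updates & $\Omega(\kappa^2)$ & $O(\kappa^2)$, by row two\\
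\bottomrule
\end{tabular}
\end{center}

The first row shows that the inner solver squares the dependence on $1/\eps$. In particular, the uniform sweep bound in Zhao's conditional corollary must be at least of order $m\kappa$ in the worst case. The second row shows that a better order saves a factor $m$ in updates and leaves the exponent unchanged. The third shows that the exponent also survives a much weaker stopping rule.

The first row needs a sharp rate for a single subproblem. Let $\gamma$ be the distance from zero to the convex hull of the normalized gradients. With equal budgets and an initial objective gap $O(m)$, we prove that $O(m\gamma^{-2}\log m)$ sweeps suffice and that $\Omega(m\gamma^{-2})$ can be necessary. On the same example, the contraction factor of \citet[Theorem~4.2]{zhao2026} allows order $m^3\gamma^{-2}$ sweeps for each halving of the gap.

\paragraph{Relation to existing work.}
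\citet{griveau2013} introduce cyclic coordinate descent for risk parity. \citet{choi2022} use the quadratic form \eqref{eq:phi}, add a rescaling after each sweep, and find this solver the fastest in their experiments. Our lower bounds cover its warm-started version. They do not cover Newton methods \citep{khachiyan1992,spinu2013}.

General rates for cyclic coordinate descent depend on the triangular part of the Hessian \citep{li2018,gladin2026}, and \citet{sunye2021} show that the resulting loss of order $m^2$ does occur for quadratics. Theorem~\ref{thm:one} avoids this loss for \eqref{eq:phi} by working across many sweeps at once. The closest earlier slow example that we know is due to \citet{gladin2026}, in which two coordinates of one support vector machine dual slide along a null direction. Our examples force a similar slide again and again, along a trajectory that the solver itself helps to determine. On the learning side, \citet{hu2026} bound the number of training steps for directions that conflict with no task, and we borrow their use of the average objective. \citet{chayti2026} give upper bounds for tracking minimum-norm weights at every iteration under a different accuracy criterion. We know of no earlier lower bound on the total inner work of such a run.

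\paragraph{Roadmap.}
Section~\ref{sec:setup} defines the solvers and records how $\Phi$ changes during a run. Section~\ref{sec:lower} builds the planar example. Section~\ref{sec:one} proves the rate for one subproblem, and Section~\ref{sec:upper} sums the work over a run. Section~\ref{sec:weak} replaces the budget test by the requirement that no task be harmed to first order. Section~\ref{sec:conclusion} lists what remains open.

\section{The training loop and its inner solvers}\label{sec:setup}

The inner solver lowers $\Phi$, and a training step may raise it again by changing $G$. Both sides of our analysis compare these two effects.

\subsection{Notation and the class of problems}

Norms without a subscript are Euclidean. For weights $a>0$ we write
\[
 s=\one^\top a,\qquad w=a/s,\qquad v=Ga,\qquad d=Gw .
\]
The Pareto stationarity measure and its normalized version are
\[
 \chi=\min_{w\ge0,\ \one^\top w=1}\norm{Gw},\qquad
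 \gamma=\min_{w\ge0,\ \one^\top w=1}\Bigl\|\sum_i w_i\frac{g_i}{\norm{g_i}}\Bigr\|\le1 .
\]
We use $\gamma$ only when $\chi>0$. For a portfolio with covariance $G^\top G$, the number $1/\gamma$ is the maximum diversification ratio of \citet{choueifaty2008}. The definitions give
\begin{equation}\label{eq:margins}
 s\le\frac{\norm v}{\chi},\qquad
 \sum_i a_i\norm{g_i}\le\frac{\norm v}{\gamma},\qquad
 \gamma\ge\frac{\chi}{\max_i\norm{g_i}} .
\end{equation}
If $\chi>0$, then $\Phi$ has a unique minimizer $\alpha>0$, and $\alpha_i g_i^\top G\alpha=b_i$ for every $i$ \citep[Theorem~3.2]{zhao2026}. Thus $\norm{G\alpha}^2=B:=\sum_i b_i$. We call $H(a)=\Phi(a)-\Phi(\alpha)$ the \emph{gap}.

Fix $0<\delta<1$ and put $r=(1+\delta)/(1-\delta)$. The relative budget errors are $e_i=a_ig_i^\top v/b_i-1$, and $a$ is \emph{certified} if $|e_i|\le\delta$ for all $i$. We take $b=\one$ except in Section~\ref{sec:rate}. A certified vector then satisfies
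\begin{equation}\label{eq:cert}
 \frac{1-\delta}{s^2}\le w_i\,g_i^\top d\le\frac{1+\delta}{s^2},\qquad
 \norm v^2=\sum_i(1+e_i)\le(1+\delta)m .
\end{equation}

\begin{assumption}\label{ass:class}
Each $f_i:\R^p\to\R$ has an $L$-Lipschitz gradient and satisfies $f_i(x_0)-\inf f_i\le\Delta$.
\end{assumption}

Here $\Delta$ bounds every initial suboptimality, whereas \citet{zhao2026} uses the smallest one. Section~\ref{sec:variants} treats that convention. Throughout, $\kappa=L\Delta/\eps^2$ and arithmetic is exact. The positive constants $c$, $C$ and $\kappa_0$ depend only on $\delta$, and their values may change from line to line.

\subsection{Coordinate updates, rescalings, and warm starts}

\begin{definition}[Operations]\label{def:ops}
A \emph{coordinate update} minimizes $\Phi$ exactly over one weight. A \emph{rescaling} replaces $a$ by $\sqrt B\,a/\norm{Ga}$, which minimizes $\Phi$ on the ray through $a$. A \emph{coordinate solver} performs any finite sequence of these two operations. A \emph{sweep} updates every coordinate once.
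\end{definition}

The sequence may be random or adaptive, and it may use full knowledge of the objectives.

\begin{procedure}{Algorithm 1. Certified Nash descent with a warm start}
\begin{enumerate}[leftmargin=*]
\item Choose $x_0$ and weights $a_{-1}>0$. Set $\eta=1/(rmL)$ and $t=0$.
\item Let $G_t$ be the gradient matrix at $x_t$. If $\chi(x_t)\le\eps$, set $T=t$ and stop.
\item Run a coordinate solver for $G_t$ from $a_{t-1}$ and obtain a certified vector $a_t$.
\item Set $d_t=G_ta_t/(\one^\top a_t)$ and $x_{t+1}=x_t-\eta d_t$. Increase $t$ and go to Step 2.
\end{enumerate}
\end{procedure}

The \emph{cyclic solver} repeats sweeps in the order $1,\ldots,m$ and returns as soon as the starting vector or the result of a sweep is certified. With this solver, Algorithm~1 is Algorithm~4 of \citet{zhao2026} with equal budgets and reused weights, stopped at accuracy $\eps$. We do not charge for the test in Step~2.

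\subsection{What the solver spends and what a training step supplies}

The first lemma is a discrete form of the familiar bound on the length of a gradient flow by its dissipated energy \citep{ambrosio2008}.

\begin{lemma}[The cost of moving weights]\label{lem:move}
Consider $\nu$ coordinate updates, possibly for different matrices, that change their weights by $h_1,\ldots,h_\nu$. Suppose that each updated task has gradient norm at least $\Gamma$ and that the updates lower their objectives by at most $D$ in total. Then
\[
 \Gamma^2\sum_k h_k^2\le2D,\qquad
 \Gamma^2\Bigl(\sum_k|h_k|\Bigr)^2\le2\nu D .
\]
\end{lemma}
\begin{proof}
Along coordinate $i$, the second derivative of $\Phi$ is at least $\norm{g_i}^2$. The first derivative vanishes at the new weight, so update $k$ lowers $\Phi$ by at least $\Gamma^2h_k^2/2$. Summing gives the first bound, and Cauchy--Schwarz gives the second.
\end{proof}

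Write $\Phi_t$ for the objective at step $t$ and $D_t=\Phi_t(a_{t-1})-\Phi_t(a_t)\ge0$ for the decrease during that solve.

\begin{lemma}[A training step supplies a bounded amount]\label{lem:supply}
Under Assumption~\ref{ass:class}, Algorithm~1 satisfies $\Phi_{t+1}(a_t)\le\Phi_t(a_t)+3/2$. Hence, for $n<T$,
\begin{equation}\label{eq:supply}
 \sum_{t=1}^nD_t\le\frac{3n}2+\Phi_0(a_0)-\Phi_n(a_n).
\end{equation}
\end{lemma}
\begin{proof}
Each gradient changes by at most $L\eta\norm{d_t}$, so $\norm{(G_{t+1}-G_t)a_t}\le\norm v/(rm)$ with $v=G_ta_t$. By \eqref{eq:cert},
\[
 \Phi_{t+1}(a_t)-\Phi_t(a_t)
 \le\Bigl(\frac1{rm}+\frac1{2r^2m^2}\Bigr)\norm v^2
 \le\frac{3(1+\delta)}{2r}\le\frac32 .
\]
Summing over $t$ gives \eqref{eq:supply}.
\end{proof}

\begin{lemma}[Gaps at the start and end of a solve]\label{lem:gaps}
Let $\chi>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The \emph{diagonal start} $a_i=1/\norm{g_i}$ has gap at most $m^2/2+m\log(1/\gamma)$. After one rescaling its gap is at most $m\log(1/\gamma)$.
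\item Every certified vector has gap at most $m\log r$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The diagonal start.} Put $\Sigma=\sum_i\log\norm{g_i}$. By \eqref{eq:margins}, $\sum_i\alpha_i\norm{g_i}\le\sqrt m/\gamma$. The arithmetic--geometric mean inequality then gives
\[
 \Phi(\alpha)\ge m/2+\Sigma+m\log(\gamma\sqrt m).
\]
The diagonal start has $\norm v\le m$, so its value is at most $m^2/2+\Sigma$. Rescaling multiplies it by at least $1/\sqrt m$, which gives a value of at most $m/2+\Sigma+m\log\sqrt m$. Subtraction proves (a).

\emph{A certified vector.} Let $q_i=g_i^\top v>0$. We have $\norm{G\alpha}^2/2\ge v^\top G\alpha-\norm v^2/2$ and $\alpha_iq_i-\log\alpha_i\ge1+\log q_i$. Therefore
\[
 H(a)\le\norm v^2-m-\sum_i\log(a_iq_i)
 =\sum_i\bigl[e_i-\log(1+e_i)\bigr]\le m\log\frac1{1-\delta}\le m\log r .\qedhere
\]
\end{proof}

Our examples are first written as functions that are unbounded below. The next lemma puts them in the required class.

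\begin{lemma}[Flattening an objective]\label{lem:flatten}
Let $F(0)=0$, let $\nabla F$ be $(L/2)$-Lipschitz, and let $\norm{\nabla F}^2\le L\Delta/2$ everywhere. There is a function $f$ that satisfies Assumption~\ref{ass:class} with $x_0=0$ and has $\nabla f=\nabla F$ wherever $F\ge-\Delta/2$.
\end{lemma}
\begin{proof}
Define $\Lambda(0)=0$ and $\Lambda'(t)=\min\{1,\max\{0,t/\Delta+3/2\}\}$. Then $\inf\Lambda=-\Delta$, and $\Lambda'(t)=1$ for $t\ge-\Delta/2$. The function $f=\Lambda\circ F$ has gradient $\Lambda'(F)\nabla F$, with Lipschitz constant at most $L/2+\sup\norm{\nabla F}^2/\Delta\le L$.
\end{proof}

\section{A planar example that defeats the warm start}\label{sec:lower}

How far can one training step move the Nash weights? In our example, two nearly parallel gradients oppose all the others. These two tasks share about half of the total weight, and most of it goes to the one that gains less from the step. Changing their gradients by order $\eps/m$ exchanges their roles. A bounded number of training steps is enough to make this change.

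\begin{theorem}[Lower bound for every coordinate solver]\label{thm:lower}
Let $m\ge3$ and $\kappa\ge\kappa_0$. There are $m$ objectives on $\R^2$ satisfying Assumption~\ref{ass:class} on which every run of Algorithm~1 makes at least $c\,m^2\kappa^2$ coordinate updates of the first two weights. In particular, a solver that works in sweeps needs at least $c\,m^2\kappa^2/2$ sweeps.
\end{theorem}

\subsection{The objectives and their certified weights}

Write $x=(y,z)$ and $x_0=0$. Set
\[
 \beta=3\eps,\qquad \Gamma=\frac{\sqrt{L\Delta}}2,\qquad
 \Theta=\frac{24r}m,\qquad \omega=\frac{L}{2\beta\Theta},\qquad K=70r^2 .
\]
Since $\Gamma/\beta=\sqrt\kappa/6$, we may assume $\Gamma\ge2K\beta$. Define
\[
 \theta_1(z)=\Theta\max\{0,\sin\omega z\},\qquad
 \theta_2(z)=\Theta\max\{0,-\sin\omega z\},
\]
and let $F_i=\Gamma y+\beta\int_0^z\theta_i$ for $i=1,2$ and $F_j=-\Gamma y+\beta z$ for $j\ge3$. The gradients are
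\begin{equation}\label{eq:planar}
 g_1=(\Gamma,\beta\theta_1),\qquad g_2=(\Gamma,\beta\theta_2),\qquad
 g_3=\cdots=g_m=(-\Gamma,\beta).
\end{equation}
They are $(L/2)$-Lipschitz. Since $\Theta\le8r$, their squared norms lie between $\Gamma^2$ and $2\Gamma^2=L\Delta/2$. Let $f_i$ be the objectives given by Lemma~\ref{lem:flatten}.

The vector $(\beta/(2\Gamma),1)$ has norm at most $\sqrt5/2$ and inner product at least $\beta/2$ with each $g_i$. Thus every matrix of the form \eqref{eq:planar} has
\begin{equation}\label{eq:planar-chi}
 \chi\ge\beta/\sqrt5>\eps,\qquad \gamma\ge\beta/(\sqrt{10}\,\Gamma).
\end{equation}
We follow the share $\psi(a)=a_1/(a_1+a_2)$. Among all operations, only updates of the first two weights can change it.

\begin{lemma}[Certified weights must switch]\label{lem:switch}
Let $a$ be certified for \eqref{eq:planar}, and write $d=(d_y,d_z)$. Then
\[
 0<\Gamma d_y<\beta d_z,\qquad \beta/3\le d_z\le r\beta .
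\]
Moreover, $\psi\le1/4$ if $\sin\omega z\ge1/2$, and $\psi\ge3/4$ if $\sin\omega z\le-1/2$.
\end{lemma}
\begin{proof}
\emph{Signs.} With $W=\sum_{j\ge3}w_j$, we have
\[
 d_y=\Gamma(1-2W),\qquad d_z=\beta(W+\theta_1w_1+\theta_2w_2).
\]
All gains $g_i^\top d$ are positive by \eqref{eq:cert}. One of $\theta_1,\theta_2$ is zero, and the gain of that task is $\Gamma d_y$. Hence $d_y>0$ and $W<1/2$. The gain of task~3 gives $\Gamma d_y<\beta d_z$.

\emph{The share.} Summing \eqref{eq:cert} over $j\ge3$ gives
\[
 \frac{(m-2)(1-\delta)}{s^2}\le W g_3^\top d\le\frac{\beta d_z}2 .
\]
Since $m-2\ge m/3$, it follows for $i=1,2$ that
\begin{equation}\label{eq:small-gain}
 w_i(\Gamma d_y+\beta\theta_id_z)\le\frac{1+\delta}{s^2}
 \le\frac{3r}{2m}\,\beta d_z=\frac\Theta{16}\,\beta d_z .
\end{equation}
Thus $\theta_iw_i\le\Theta/16$. If $\theta_i\ge\Theta/2$, then $w_i\le1/8$, while $w_1+w_2>1/2$. This proves both claims about $\psi$.

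\emph{The speed.} At most one $\theta_i$ is nonzero, so $d_z\le\beta(1/2+\Theta/16)\le r\beta$. In the other direction, $d_z\ge\beta W$ and $d_z>\Gamma d_y/\beta\ge\beta(1-2W)$. Adding twice the first inequality to the second gives $3d_z\ge\beta$.
\end{proof}

\subsection{The weights stay large during a solve}

A solver could change $\psi$ quickly if it first made $a_1+a_2$ small. We rule this out by bounding the shifted objective
\[
 \Psi(a)=\Phi(a)-m\log(\beta\sqrt m).
\]

\begin{lemma}[Size of the first two weights]\label{lem:large}
The following hold for every matrix of the form \eqref{eq:planar}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every certified $a$ has $\Psi(a)\le m\log K-3/2$.
\item Every $a>0$ has $\Psi(a)\ge-m$.
\item If $\Psi(a)\le m\log K'$ and $\Gamma\ge2K'\beta$, then $a_1+a_2\ge\sqrt m/(4K'\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Certified vectors.} We have $g_1+g_2+2g_3=(0,\beta(2+\theta_1+\theta_2))$, a vector of norm at most $10r\beta$. All the numbers $g_i^\top v$ are positive, so each is at most $10r\beta\norm v\le15r\beta\sqrt m$. Since $a_ig_i^\top v\ge1-\delta\ge1/r$, every weight is at least $1/(15r^2\beta\sqrt m)$. Using $m\ge3$, we get
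\[
 \Psi(a)\le m+m\log(15r^2)\le m\log(41r^2)\le m\log K-3/2 .
\]

\emph{Arbitrary vectors.} Put $\lambda=\norm v/\sqrt m$. The bound $\sum_i\log a_i\le m\log(s/m)$ gives
\begin{equation}\label{eq:psi-lower}
 \frac{\Psi(a)}m\ge\frac{\lambda^2}2-\log\frac{\beta s}{\sqrt m}.
\end{equation}
By \eqref{eq:margins} and \eqref{eq:planar-chi}, $\beta s/\sqrt m\le\sqrt5\,\lambda$. Since $\lambda^2/2-\log\lambda\ge1/2$, part (b) follows.

Under the hypothesis of (c), inequality \eqref{eq:psi-lower} gives
\[
 \frac{K'\beta s}{\sqrt m}\ge e^{\lambda^2/2}\ge\max\{1,\lambda\}.
\]
Thus $s\ge\sqrt m/(K'\beta)$ and $\norm d\le K'\beta\le\Gamma/2$. As $d_y=\Gamma(2w_1+2w_2-1)$, we obtain $w_1+w_2\ge1/4$. Multiplying by $s$ proves (c).
\end{proof}

\subsection{Counting the updates}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The run is long.} Put $n=\lfloor m\kappa/(162r)\rfloor$. Let $t\le n$, and suppose that the gradients at all earlier iterates are given by \eqref{eq:planar}. Lemma~\ref{lem:switch} gives $\Gamma|y_t|\le\beta|z_t|$ and $|z_t|\le t\eta r\beta=t\beta/(mL)$. For every task,
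\[
 F_i(x_t)\ge-9r\beta|z_t|\ge-\frac{81r\eps^2t}{mL}\ge-\frac\Delta2 .
\]
By induction, \eqref{eq:planar} holds at $x_0,\ldots,x_n$. Hence $T>n$ by \eqref{eq:planar-chi}.

\emph{The share switches often.} At each of these steps the phase $-\omega z$ increases by
\[
 \omega\eta d_z=\frac{d_z}{48r^2\beta}\in\Bigl[\frac1{144r^2},\frac1{48r}\Bigr].
\]
The conditions $\sin\omega z\le-1/2$ and $\sin\omega z\ge1/2$ hold on alternating phase intervals of length $2\pi/3$, so no interval is skipped. At least $\lfloor n/(144\pi r^2)\rfloor$ of them are visited by time $n$. Between consecutive intervals, $\psi(a_t)$ changes by at least $1/2$. For large $\kappa_0$, this gives
\begin{equation}\label{eq:variation}
 \sum_{t=1}^n|\psi(a_t)-\psi(a_{t-1})|\ge\frac{n}{1000r^2}.
\end{equation}

\emph{The weights travel far.} By Lemmas~\ref{lem:supply} and~\ref{lem:large}(a), each solve at steps $1,\ldots,n$ starts with $\Psi\le m\log K$. Operations never increase $\Psi$. Lemma~\ref{lem:large}(c) shows that the sum of the first two weights stays at least
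\[
 A=\frac{\sqrt m}{4K\beta}
\]
throughout these solves. Changing one of these weights by $h$ therefore changes $\psi$ by at most $|h|/A$. Let $h_1,\ldots,h_\nu$ be all such changes in steps $1,\ldots,n$. By \eqref{eq:variation}, $\sum_k|h_k|\ge An/(1000r^2)$.

\emph{Little decrease is available.} Equation \eqref{eq:supply} and Lemma~\ref{lem:large}(a,b) give
\[
 \sum_{t=1}^nD_t\le\frac{3n}2+m(\log K+1)\le2n
\]
for large $\kappa_0$. Lemma~\ref{lem:move} now yields
\[
 \nu\ge\frac{\Gamma^2}{4n}\Bigl(\frac{An}{1000r^2}\Bigr)^2\ge c\,m\kappa\,n,
\]
because $\Gamma^2A^2=m\kappa/(576K^2)$. Since $n\ge c\,m\kappa$, the theorem follows.
\end{proof}

The last display also shows that the average solve takes at least $c\,m\kappa$ sweeps. Any bound that holds uniformly over the steps must be at least this large.

\subsection{Two variations on the example}\label{sec:variants}

\paragraph{Bounding only the smallest suboptimality.}
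\citet[Theorem~5.3]{zhao2026} proves $T\le2r^2m^2\kappa$ when $\Delta$ bounds only the smallest initial suboptimality. This order is attained. One of $w_1,w_2$ exceeds $1/4$, so \eqref{eq:small-gain} gives $\Gamma d_y\le\Theta\beta d_z/4$. Along the run, $F_1$ and $F_2$ are therefore at least $-2\Theta\beta|z_t|$, and the other $F_j$ are at least $-\beta|z_t|$. Flatten the tasks $j\ge3$ with $m\Delta$ in place of $\Delta$. The proof above then applies with $n=\lfloor m^2\kappa/(864r)\rfloor$. It gives $\Omega(m^2\kappa)$ training steps and $\Omega(m^3\kappa^2)$ sweeps.

\paragraph{Restarting at every step.}
Suppose that each solve begins at the diagonal start and uses only coordinate updates. The length of the run was derived from certification alone, so there are still at least $c\,m\kappa$ steps. In each of them, the sum of the first two weights grows from at most $2/\Gamma\le A/2$ to at least $A$. The available decrease is at most $m^2+m\log\kappa$ by Lemma~\ref{lem:gaps} and \eqref{eq:planar-chi}. Lemma~\ref{lem:move} gives at least $c\,m\kappa^2/(m+\log\kappa)$ updates of these weights in total. Thus this restart does not lower the exponent of $1/\eps$.

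\section{The cost of one cyclic solve}\label{sec:one}

Can the cyclic order be much slower than Section~\ref{sec:lower} suggests? The usual analysis bounds the gradient left after a sweep by the norm of the triangular part of $G^\top G$. For unit gradients this norm can be of order $m$. It is then combined with the curvature at the largest weight, which can be as small as $\gamma^2/m$. We show that these two losses do not compound over many sweeps.

\subsection{A rate in terms of the normalized margin}\label{sec:rate}

Here the budgets are arbitrary. Multiplying $b$ by a constant and $a$ by its square root preserves the updates and the relative errors, so we normalize $\min_ib_i=1$. Then $B\ge m$.

\begin{theorem}[Sweeps for a fixed matrix]\label{thm:one}
Let $\chi>0$ and $\min_ib_i=1$. Start cyclic sweeps from a vector with gap $H_0$, and put $R=(\sqrt B+\sqrt{2H_0})/\gamma$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
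\item After $\lceil160R^2\rceil$ sweeps, the gap is at most $H_0/2$.
\item For an absolute constant $C_*$, the number of sweeps before the cyclic solver returns is at most
\[
 C_*\,\frac{H_0+B\log(2B/\delta)}{\gamma^2}.
\]
\end{enumerate}
\end{theorem}

The proof adds a quadratic cross term to the gap, in the spirit of hypocoercivity arguments \citep{villani2009}. The term is chosen by comparing the optimal weights in pairs.

\begin{proof}
Replace $g_i$ by $g_i/\norm{g_i}$ and $a_i$ by $a_i\norm{g_i}$. This preserves the updates, the gaps and the errors. The matrix $Q=G^\top G$ now has $|Q_{ij}|\le1$.

\emph{What the gap controls.} Put $\xi=a-\alpha$ and $\ell(t)=t-1-\log t$. Since $(Q\alpha)_i=b_i/\alpha_i$,
\[
 H(a)=\tfrac12\norm{G\xi}^2+\sum_ib_i\,\ell(a_i/\alpha_i).
\]
Suppose $H(a)\le H_0$. Then $\norm{Ga}\le\sqrt B+\sqrt{2H_0}$, so \eqref{eq:margins} gives $\norm a_1\le R$. In particular $\norm\alpha_1\le R$. Next,
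\[
 \ell(t)=\int_1^t\frac{u-1}u\,du\ge\frac{(t-1)^2}{2(t+1)},
 \qquad\text{so}\qquad
 \sum_i\frac{\xi_i^2}{\alpha_i(a_i+\alpha_i)}\le2H_0 .
\]
Cauchy--Schwarz and $\sum_i(a_i+\alpha_i)\le2R$ give $\sum_i|\xi_i|/\sqrt{\alpha_i}\le2\sqrt{RH_0}$. As $\alpha_i\le R$, one consequence is
\begin{equation}\label{eq:l1}
 \norm\xi_1\le2R\sqrt{H_0}.
\end{equation}
Another is that, for every vector $h$,
\begin{equation}\label{eq:ordered}
 \sum_{(i,j):\ \alpha_i\le\alpha_j}|\xi_i||h_j|
 \le\Bigl(\sum_i\frac{|\xi_i|}{\sqrt{\alpha_i}}\Bigr)\Bigl(\sum_j\sqrt{\alpha_j}\,|h_j|\Bigr)
 \le2R\sqrt{H_0}\,\norm h .
\end{equation}

\emph{One sweep.} Let a sweep take $a$ to $a'=a+h$, and put $\xi'=a'-\alpha$. Lemma~\ref{lem:move} gives
\begin{equation}\label{eq:drop}
 \norm h^2\le2\bigl[H(a)-H(a')\bigr].
\end{equation}
The $i$th partial derivative of $\Phi$ vanishes after update $i$, and each later update $j$ changes it by $Q_{ij}h_j$. As in \citet{zhao2026}, this gives
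\begin{equation}\label{eq:leftover}
 \partial_i\Phi(a')=\sum_{j>i}Q_{ij}h_j .
\end{equation}
By convexity,
\[
 H(a')\le\nabla\Phi(a')^\top\xi'=\sum_{i<j}Q_{ij}\,\xi_i'h_j .
\]

\emph{Move each increment to the larger weight.} Estimate \eqref{eq:ordered} covers the pairs with $\alpha_i\le\alpha_j$. Let $P$ be the set of pairs $i<j$ with $\alpha_i>\alpha_j$. For these pairs use
\[
 \xi_i'h_j=(\xi_i'\xi_j'-\xi_i\xi_j)-\xi_jh_i .
\]
In the last product the increment belongs to the larger optimal weight, so \eqref{eq:ordered} applies again. With $V(a)=\sum_{(i,j)\in P}Q_{ij}\xi_i\xi_j$, we obtain
\begin{equation}\label{eq:key}
 H(a')\le V(a')-V(a)+4R\sqrt{H_0}\,\norm h .
\end{equation}
By \eqref{eq:l1}, $|V(a)|\le\norm\xi_1^2/2\le2R^2H_0$ at every iterate.

\emph{Sum over sweeps.} Let $H_k$ be the gap after $k$ sweeps. Add \eqref{eq:key} over these sweeps. The gaps are nonincreasing and the terms in $V$ telescope. By \eqref{eq:drop} and Cauchy--Schwarz, the norms $\norm h$ sum to at most $\sqrt{2kH_0}$. Thus
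\[
 kH_k\le4R^2H_0+4\sqrt{2k}\,RH_0 .
\]
For $k\ge160R^2$ this gives $H_k\le(1/40+1/\sqrt5)H_0\le H_0/2$, which is (a).

\emph{Reach a certificate.} Apply (a) repeatedly, noting that $R\ge1$. While the gap $H$ exceeds $B$, we have $R^2\le6H/\gamma^2$. The lengths of these phases are bounded by a geometric series with sum $O(H_0/\gamma^2)$. Afterwards $R\le R_1:=\sqrt{6B}/\gamma$. Another $\lceil\log_2(2mB/\delta^2)\rceil$ phases, each of $O(R_1^2)$ sweeps, bring the gap down to $\delta^2/(2m)$. By \eqref{eq:drop}, one of the next $\lceil R_1^2\rceil$ sweeps has $\norm h^2\le\delta^2/(mR_1^2)$. At the end of that sweep, \eqref{eq:leftover} gives
\[
 |e_i|=\frac{a_i'}{b_i}\,|\partial_i\Phi(a')|\le R_1\norm h_1\le R_1\sqrt m\,\norm h\le\delta .
\]
Adding the phases and using $m\le B$ proves (b).
\end{proof}

\subsection{Sharpness for equal budgets}

\begin{proposition}[One slow solve]\label{prop:one}
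For every $m\ge3$ there are matrices with arbitrarily small $\gamma>0$, and starting vectors with gap at most $C$, for which every coordinate solver needs at least $c\,m/\gamma^2$ updates of the first two weights to reach a certified vector.
\end{proposition}
\begin{proof}
Let $G$ and $G'$ be the matrices \eqref{eq:planar} with $(\theta_1,\theta_2)$ equal to $(\Theta,0)$ and $(0,\Theta)$. Solve the problem for $G'$, starting from the minimizer $\alpha$ for $G$. The two minimum values agree by symmetry. By \eqref{eq:margins} and \eqref{eq:planar-chi},
\[
 \norm{(G'-G)\alpha}\le\beta\Theta\,\one^\top\alpha\le\Theta\sqrt{5m}\le C/\sqrt m .
\]
Since $\norm{G\alpha}=\sqrt m$, the initial gap $(\norm{G'\alpha}^2-\norm{G\alpha}^2)/2$ is at most $C$. For large $\Gamma/\beta$, Lemma~\ref{lem:large}(a,c) with $K'=Ke^C$ keeps $a_1+a_2\ge c\sqrt m/\beta$ during the solve. The share $\psi$ must move from at most $1/4$ to at least $3/4$. Lemma~\ref{lem:move} therefore requires $c\,m\Gamma^2/\beta^2$ updates, and $\Gamma^2/\beta^2\ge1/(10\gamma^2)$ by \eqref{eq:planar-chi}. Finally, the first and third columns of $G'$ add up to $(0,\beta)$, so $\gamma\le\beta/(2\Gamma)$ can be made arbitrarily small.
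\end{proof}

For comparison, normalize the columns in this example. The triangular part of $Q$ then has norm of order $m$, and the largest optimal weight has order $\sqrt m/\gamma$. The factor $\rho$ in \citet[Theorem~4.2]{zhao2026} consequently has $1/(1-\rho)\ge c\,m^3/\gamma^2$. Theorem~\ref{thm:one}(a) halves the gap every $O(m/\gamma^2)$ sweeps.

\section{From one solve to an entire run}\label{sec:upper}

We now add up the work over the training steps. We also analyze a second solver, which updates only weights whose budgets are violated. It resembles the perceptron, and its count depends on the margin in the same way \citep{novikoff1962}.

\begin{procedure}{Algorithm 2. The selective solver}
\begin{enumerate}[leftmargin=*]
\item Rescale $a$.
\item If $a$ is certified, return it.
\item Update any one coordinate with $|e_i|>\delta$ and go to Step 1.
\end{enumerate}
\end{procedure}

\begin{theorem}[Total work without assumptions on the subproblems]\label{thm:upper}
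Let Assumption~\ref{ass:class} hold, with $m\ge2$ and $\kappa\ge1$. Run Algorithm~1 with $a_{-1}$ equal to the diagonal start at $x_0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The cyclic solver makes at most $C\,m^2\kappa^2\log m$ sweeps in total.
\item The selective solver makes at most $C\,m^2\kappa^2$ operations in total.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $T\ge1$.

\emph{The margins.} By \eqref{eq:cert}, $g_i^\top d\ge(1-\delta)/s^2\ge L\eta\norm d^2$. Smoothness then shows that no $f_i$ increases during the run. Hence $\norm{\nabla f_i(x_t)}^2\le2L[f_i(x_t)-\inf f_i]\le2L\Delta$. For $t<T$, \eqref{eq:margins} gives
\begin{equation}\label{eq:gamma-run}
 \gamma_t^{-2}\le2\kappa .
\end{equation}

\emph{The number of steps.} Let $\bar f$ be the average of the objectives. Using \eqref{eq:cert} and $\sum_i1/w_i\ge m^2$,
\[
 \nabla\bar f^\top d\ge\frac{1-\delta}{ms^2}\sum_i\frac1{w_i}
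 \ge\frac{(1-\delta)m}{s^2}\ge\frac{\norm d^2}r .
\]
Each step lowers $\bar f$ by at least $\eta(1/r-L\eta/2)\norm d^2\ge\eps^2/(2r^2mL)$. Therefore $T\le2r^2m\kappa$.

\emph{The total decrease of the inner objectives.} Every entry of the certified vector $a_0$ is at least $1/(r\sqrt{2L\Delta}\sqrt{2m})$. The entries of $a_{T-1}$ have sum at most $\sqrt{2m}/\eps$, so their geometric mean is at most $\sqrt{2m}/(m\eps)$. Thus
\[
 \Phi_0(a_0)-\Phi_{T-1}(a_{T-1})\le m+m\log\bigl(2r\sqrt{2\kappa}\bigr).
\]
Together with \eqref{eq:supply}, this gives
\begin{equation}\label{eq:total-drop}
 \sum_{t=1}^{T-1}D_t\le C\,m\kappa .
\end{equation}

\emph{Cyclic sweeps.} By Lemma~\ref{lem:gaps}, the first solve starts with gap at most $m^2/2+m\log\sqrt{2\kappa}$, and solve $t\ge1$ starts with gap at most $D_t+m\log r$. These gaps sum to at most $Cm^2\kappa$. Theorem~\ref{thm:one}(b) and \eqref{eq:gamma-run} bound the total number of sweeps by
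\[
 2C_*\kappa\bigl[Cm^2\kappa+Tm\log(2m/\delta)\bigr],
\]
which proves (a).

\emph{Selective updates.} Each update follows a rescaling. At that moment $\norm v^2=m$, so \eqref{eq:margins} and \eqref{eq:gamma-run} give $a_i^2\norm{g_i}^2\le2m\kappa$. For $|\tau|\le1/2$, replacing $a_i$ by $(1+\tau)a_i$ changes $\Phi$ by
\[
 \tau e_i+\tfrac12\tau^2a_i^2\norm{g_i}^2+\tau-\log(1+\tau)
 \le\tau e_i+(m\kappa+1)\tau^2 .
\]
Choose $|\tau|=\delta/(2m\kappa+2)$, with sign opposite to that of $e_i$. The exact update does at least as well, so it lowers $\Phi$ by at least $\delta^2/(4m\kappa+4)$. In particular each solve terminates. After the very first rescaling, the total decrease is at most $Cm\kappa$ by Lemma~\ref{lem:gaps}(a) and \eqref{eq:total-drop}. There are therefore at most $Cm^2\kappa^2$ updates. The number of rescalings exceeds the number of updates by $T$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} give the first two rows of the table in Section~\ref{sec:intro}. With $Q$ and $Qa$ stored, an operation costs $O(m)$ arithmetic. Apart from forming the Gram matrices, the selective solver thus needs $O(m^3\kappa^2)$ arithmetic in total. Dense cyclic sweeps need $\Omega(m^4\kappa^2)$ in the worst case.

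\section{Weakening the stopping rule}\label{sec:weak}

The planar example forces the weights to move because their budgets must be nearly met. Is the fourth power only a consequence of this test? We now ask just that the direction be \emph{non-conflicting}, meaning $g_i^\top d\ge0$ for every task. Any stopping rule that guarantees common descent implies this condition. We also let the step size vary.

\begin{theorem}[Lower bound for non-conflicting directions]\label{thm:weak}
There are absolute constants $c,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$, some three objectives on $\R^3$ satisfy Assumption~\ref{ass:class} and have the following property. Modify Algorithm~1 so that the coordinate solver may return any $a_t$ for which $d_t$ is non-conflicting, and allow any step sizes $0<\eta_t\le2/L$. Every such run that reaches $\chi\le\eps$ makes at least $c\,\kappa^2$ coordinate updates.
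\end{theorem}

All constants in this section are absolute.

\subsection{An example with a moving descent cone}

Write $x=(y,u,z)$ and $x_0=0$. Now set
\[
 \beta=7\eps,\qquad \Gamma=\frac{\sqrt{L\Delta}}2,\qquad N=\frac\Gamma\beta=\frac{\sqrt\kappa}{14},\qquad
 \omega=\frac L{6\beta},\qquad \varphi(z)=3\sin\omega z ,
\]
and assume $N\ge8$. Define
\[
 F_1=\Gamma y+\beta u+\beta\!\int_0^z\!\varphi,\qquad
 F_2=\Gamma y-\beta u-\beta\!\int_0^z\!\varphi,\qquad
 F_3=-\Gamma y+\beta z .
\]
These functions meet the hypotheses of Lemma~\ref{lem:flatten}, which provides the objectives $f_i$. Dividing $G$ by $\beta$ and multiplying $a$ by $\beta$ commutes with both operations and shifts $\Phi$ by a constant. In these units, a training step is $-\eta_t\beta d_t$, and
\begin{equation}\label{eq:cone}
 g_1=(N,1,\varphi),\qquad g_2=(N,-1,-\varphi),\qquad g_3=(-N,0,1).
\end{equation}
The vector $(1/(2N),-\varphi,1)$ has norm less than $7/2$ and inner product $1/2$ with each $g_i$. Thus $\chi>1/7$ for every $\varphi\in[-3,3]$, which means $\chi>\eps$ in the original units. With $\mu=w_1-w_2$, the direction is
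\[
 d=(d_y,d_u,d_z)=\bigl(N(1-2w_3),\ \mu,\ w_3+\varphi\mu\bigr).
\]

\begin{lemma}[Non-conflicting weights must switch]\label{lem:cone}
Suppose that $d=Gw$ is non-conflicting for \eqref{eq:cone}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $0\le Nd_y\le d_z$, $|d_u|\le4d_z$, and $1/32\le d_z\le3$.
\item If $\varphi\ge2$, then $\mu\le-1/32$ and every $w_i\ge1/8$. If $\varphi\le-2$, then $\mu\ge1/32$.
\item For any matrix $\widetilde G$ of the form \eqref{eq:cone} with parameter in $[-3,3]$, we have $|\widetilde g_i^\top\widetilde Gw|\le13$ for all $i$, and $\|\widetilde Gw\|^2\le13$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inner products of $d$ with $g_1+g_2$ and $g_3$ give $0\le Nd_y\le d_z$. Those with $g_1+g_3$ and $g_2+g_3$ give
\begin{equation}\label{eq:strip}
 |\mu+\varphi d_z|\le d_z ,
\end{equation}
so $|\mu|\le4d_z$. For any simplex vector, $|d_z|\le3$. Hence $0\le1-2w_3\le3/N^2\le3/16$, that is, $13/32\le w_3\le1/2$. Also $w_3=d_z-\varphi\mu\le13d_z$. This proves (a).

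If $\varphi\ge2$, then \eqref{eq:strip} gives $\mu\le-d_z\le-1/32$. In this case $w_3=d_z+\varphi|\mu|$, so $|\mu|\le1/4$. As $w_1+w_2\ge1/2$, both weights are at least $1/8$. The case $\varphi\le-2$ is symmetric.

The first component of $\widetilde Gw$ equals $d_y$, and the other two have absolute values at most $1$ and $3$. Therefore $|\widetilde g_i^\top\widetilde Gw|\le3+1+9$. Averaging with the weights $w_i$ bounds $\|\widetilde Gw\|^2$.
\end{proof}

\subsection{Counting updates at an unknown scale}

Without the budget test, the scale of $a$ is no longer fixed. We therefore compare the decrease available to the solver with the squared size of the weights.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
\emph{Divide the run into windows.} As long as the earlier gradients have the form \eqref{eq:cone}, Lemma~\ref{lem:cone}(a) gives $\Gamma|y_t|\le\beta|z_t|$ and $|u_t|\le4|z_t|$. Thus $|F_i(x_t)|\le8\beta|z_t|$. By induction, \eqref{eq:cone} holds and the run continues while $|z_t|\le\Delta/(16\beta)$. The phase $-\omega z_t$ must therefore pass
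\[
 \frac{\omega\Delta}{16\beta}=\frac\kappa{4704}.
\]
It increases by at most $\omega(2/L)3\beta=1$ per step. The conditions $\varphi\ge2$ and $\varphi\le-2$ hold on alternating phase intervals of length greater than one, so each of these intervals within $[0,\kappa/4704]$ is visited.

Pair each interval on which $\varphi\ge2$ with the next one on which $\varphi\le-2$, and choose visiting times $t<t'$. Call the steps $t+1,\ldots,t'$ a \emph{window}. There are at least $c\kappa$ disjoint windows. In each of them, $\varphi$ has total variation at most $12$, and $\mu$ moves from at most $-1/32$ to at least $1/32$. We discard the first window. Every remaining window is then preceded by at least one operation. Since $N^2=\kappa/196$, it suffices to find $cN^2$ updates in each.

\emph{Bound the available decrease.} We have $\Phi(a)\ge\norm v^2/2-3\log(s/3)$ and $s\le7\norm v$. So there is a constant $C_0\ge0$ such that $E=\Phi+C_0$ satisfies
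\begin{equation}\label{eq:energy}
 E\ge\norm v^2/4,\qquad E\ge-3\log(s/3).
\end{equation}
For fixed $a$,
\[
 |\partial E/\partial\varphi|=|v_uv_z|\le\norm v^2/2\le2E .
\]
Fix a moment in a window, with value $E_*$, and consider the sum of the current $E$ and all decreases made by operations since that moment. Operations leave this sum unchanged. Changing $\varphi$ to $\varphi'$ multiplies it by at most $e^{2|\varphi'-\varphi|}$. With $M=e^{24}$, it follows that
\begin{equation}\label{eq:window}
 E+(\text{decrease since that moment})\le ME_*
\end{equation}
for the rest of the window.

\emph{Bound the initial scale from below.} Let $S=\one^\top a_t$. The vector $a_t$ was produced by an operation for some matrix $\widetilde G$ of the form \eqref{eq:cone}. After an update, one of the three products $a_i\widetilde g_i^\top\widetilde Ga$ equals one. After a rescaling, they sum to three. In either case Lemma~\ref{lem:cone}(c) gives $13S^2\ge1$. By Lemma~\ref{lem:cone}(b,c), the value of $E$ at the end of solve $t$ is at most
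\[
 \tfrac{13}2S^2+3\log(8/S)+C_0\le C_1S^2 .
\]

\emph{Before the first rescaling.} Let the window contain $\nu$ updates. By \eqref{eq:window} and Lemma~\ref{lem:move}, their absolute changes sum to at most $S\sqrt{2\nu MC_1}/N$. If this bound exceeds $S/64$, then $\nu\ge cN^2$ and we are done.

Otherwise $\norm{a-a_t}_1\le S/64$ until a rescaling occurs. During this time,
\[
 s\ge63S/64,\qquad w_i\ge1/10\quad(i=1,2,3),\qquad \mu\le-1/65 .
\]
The window ends with $\mu>0$, so it must contain a rescaling. Just before the first one, \eqref{eq:energy} and \eqref{eq:window} give $\norm v^2\le4MC_1S^2$. Hence $\norm d=\norm v/s$ is bounded by a constant.

\emph{After the first rescaling.} The rescaled vector is $\sqrt3\,w/\norm d$. It has $\norm v^2=3$ and entries bounded below by a constant, so $E\le C_2$. For the rest of the window, \eqref{eq:window} bounds both $E$ and the total decrease by $MC_2$. By \eqref{eq:energy}, $s\ge c_2:=3e^{-MC_2/3}$ throughout.

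Rescalings preserve $\mu$, and an update of size $|h|$ changes it by at most $2|h|/c_2$. Since $\mu$ must still rise by at least $1/65$, the remaining absolute changes sum to at least $c_2/130$. Lemma~\ref{lem:move} gives
\[
 \nu\ge\frac{N^2(c_2/130)^2}{2MC_2}\ge cN^2 .\qedhere
\]
\end{proof}

\subsection{Solvers for minimum-norm weights}

Multi-gradient descent minimizes $\norm{Gw}^2/2$ over the simplex in place of $\Phi$, often by the Frank--Wolfe method \citep{sener2018}. The same example applies to it.

\begin{corollary}\label{cor:fw}
In Theorem~\ref{thm:weak}, replace the operations by steps on $\norm{Gw}^2/2$ over the simplex, again starting from the previous weights. Allow Frank--Wolfe steps with exact line search and Euclidean projected gradient steps of size at most $1/\norm G^2$, where $\norm G$ is the operator norm. Every run with non-conflicting directions and $0<\eta_t\le2/L$ that reaches $\chi\le\eps$ makes at least $c\,\kappa^2$ inner steps.
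\end{corollary}
\begin{proof}
The construction of the windows did not depend on the solver. Inside a window, Lemma~\ref{lem:cone}(c) and monotonicity of the inner steps keep $\norm d^2\le13$. The derivative of $\norm d^2/2$ in $\varphi$ is $\mu d_z$, of absolute value at most $3$. The inner steps of a window can thus lower the objective by at most $13/2+36$ in total.

A Frank--Wolfe step that moves a fraction $\tau$ toward vertex $i$ lowers it by at least $\tau^2\norm{g_i-d}^2/2\ge\tau^2N^2/8$, and changes $\mu$ by at most $2\tau$. A projected gradient step from $w$ to $w'$ lowers it by at least $\norm G^2\norm{w'-w}^2/2$, and $\norm G\ge N$. In both cases the decrease is at least $N^2(\mu'-\mu)^2/32$. Since $\mu$ rises by $1/16$, Cauchy--Schwarz requires $cN^2$ steps in each of the $c\kappa$ windows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A certified Nash step raises the risk-budgeting objective by at most a constant. Yet a bounded number of such steps can force the weights, measured against unit gradients, to travel a distance of order $\sqrt m/\gamma$. Exact coordinate updates need order $m/\gamma^2$ moves to cover that distance with so little decrease. This can recur throughout a run. For equal budgets and warm starts, the worst-case total is $m^2(L\Delta)^2/\eps^4$ updates with the best order, and the same number of sweeps, up to a factor $\log m$, with the cyclic order.

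We do not know whether that logarithm is necessary. Our examples are nonconvex, so the total for convex tasks may be smaller. The lower bounds also rely on the decrease guaranteed by Lemma~\ref{lem:move}. They leave room for momentum, strong over-relaxation, updates of several weights at once, and Newton steps.

\section{Disclosure}

This manuscript, including its proofs, was produced by Claude, an AI system made by Anthropic. It has not been independently reviewed.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem[Ambrosio et~al.(2008)]{ambrosio2008}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem[Chayti et~al.(2026)]{chayti2026}
E.~M. Chayti, A.~Mirrokni, and M.~Jaggi.
Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.

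\bibitem[Choi and Chen(2022)]{choi2022}
J.~Choi and R.~Chen.
Improved iterative methods for solving risk parity portfolio. \emph{Journal of Derivatives and Quantitative Studies}, 30(2), 2022. arXiv:2203.00148.

\bibitem[Choueifaty and Coignard(2008)]{choueifaty2008}
Y.~Choueifaty and Y.~Coignard.
Toward maximum diversification. \emph{Journal of Portfolio Management}, 35(1):40--51, 2008.

\bibitem[Gladin and Ibodova(2026)]{gladin2026}
E.~Gladin and E.~Ibodova.
Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

\bibitem[Griveau-Billion et~al.(2013)]{griveau2013}
T.~Griveau-Billion, J.-C. Richard, and T.~Roncalli.
A fast algorithm for computing high-dimensional risk parity portfolios. arXiv:1311.4057, 2013.

\bibitem[Hu et~al.(2026)]{hu2026}
Z.~Hu, K.~Ho, and Y.~Yu.
A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

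\bibitem[Khachiyan and Kalantari(1992)]{khachiyan1992}
L.~Khachiyan and B.~Kalantari.
Diagonal matrix scaling and linear programming. \emph{SIAM Journal on Optimization}, 2(4):668--672, 1992.

\bibitem[Li et~al.(2018)]{li2018}
X.~Li, T.~Zhao, R.~Arora, H.~Liu, and M.~Hong.
On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization. \emph{Journal of Machine Learning Research}, 18(184):1--24, 2018.

\bibitem[Navon et~al.(2022)]{navon2022}
A.~Navon, A.~Shamsian, I.~Achituve, H.~Maron, K.~Kawaguchi, G.~Chechik, and E.~Fetaya.
Multi-task learning as a bargaining game. In \emph{International Conference on Machine Learning}, 2022.

\bibitem[Novikoff(1962)]{novikoff1962}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Sener and Koltun(2018)]{sener2018}
O.~Sener and V.~Koltun.
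Multi-task learning as multi-objective optimization. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Spinu(2013)]{spinu2013}
F.~Spinu.
An algorithm for computing risk parity weights. SSRN 2297383, 2013.

\bibitem[Sun and Ye(2021)]{sunye2021}
R.~Sun and Y.~Ye.
Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Mathematical Programming}, 185:487--520, 2021.

\bibitem[Villani(2009)]{villani2009}
C.~Villani.
Hypocoercivity. \emph{Memoirs of the American Mathematical Society}, 202(950), 2009.

\bibitem[Zhao(2026)]{zhao2026}
J.~Zhao.
Nash gradient aggregation as risk budgeting. arXiv:2611.35897, 2026.

\end{thebibliography}
\endgroup

\end{document}
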